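\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adjoint Multilevel Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study particle filtering with Gaussian observations whose mean is obtained by applying an expensive linear solver to an arbitrary function of the state. The bootstrap particle filter and its multilevel version need of order $\varepsilon^{-2}$ solves to reach error $\varepsilon$. We show that this rate can be beaten when adjoint solves are available. Our filter weights $N$ particles with little more than $\sqrt N$ solves, has non-negative weights, obeys the same central limit theorem as the bootstrap filter, and converges uniformly in time for strongly mixing signals. We also prove a complexity theorem with lower bounds. If an observation carries information $H$ and $\varepsilon\lesssim 1/H$, the optimal number of solves is of order $H/\varepsilon$, whereas without the adjoint it is of order $e^H/\varepsilon^2$. For a hierarchy of solvers with error rate $\alpha$ and cost rate $\gamma$, the multilevel Monte Carlo exponent $\max(2,\gamma/\alpha)$ of the solver cost drops to $\max(1,\gamma/\alpha)$, which is optimal. No smoothness, low rank structure or bound on the dimension is assumed.
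\end{abstract}

\section{Introduction}

The bootstrap particle filter (BPF) \cite{gordon} evaluates the likelihood once for every particle, which is prohibitive if each evaluation calls a solver. Heine and Burrows \cite{hb} addressed this with the multilevel bootstrap particle filter (MLBPF), which weights most particles with a coarse solver and corrects the result with a signed measure. They left two problems open. The negative weights accumulate over time, and there is no counterpart to the complexity theorem of multilevel Monte Carlo (MLMC) \cite{giles}. Behind the second problem lies the question of how many solves a filter really needs.

Both applications in \cite{hb} have the form
\begin{equation}\label{eq:model}
Y=AF(X)+Z,\qquad Z\sim\calN(0,I_p),
\end{equation}
where $F:\X\to\R^d$ is cheap but possibly nonlinear, and $A$ is linear but expensive to apply. For their beam, $F(x)$ is the load, and $A$ solves the differential equation and reads the sensors. For their high dimensional data with dense noise covariance $\Sigma$, one whitens the observation and takes $A=\Sigma^{-1/2}$. In both cases $A^T$ is as easy to apply as $A$.

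We answer the question for models of the form \eqref{eq:model}. A forward solve $AF(x)$ tells us everything about one particle. An adjoint solve $A^Te$ tells us one number, $\ip{e}{AF(x)}$, about \emph{every} particle. With $k$ such numbers a single weight is known only to relative accuracy about $k^{-1/2}$. However, the errors of different particles can be made almost uncorrelated, and the error of the weighted measure is then of order $k^{-1}$. This leads to the \emph{adjoint multilevel particle filter} (AMLPF). Our main result, Theorem \ref{thm:complexity}, shows that its rate, and its dependence on the information in the data, are the best possible.

\subsection{Formal problem statement}

The signal $(X_n)_{n\ge0}$ is a Markov chain on a measurable space $\X$, with initial law $\pi_0$ and kernel $K$, both of which we can simulate. The observations $Y_n$ follow \eqref{eq:model} with independent noises, and $F$ is measurable. We write $\widehat\pi_n$ for the filter and $\pi_n$ for the prediction filter.

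There are solvers $A_0,\ldots,A_L\in\R^{p\times d}$, and as in \cite{hb} the finest one, $A=A_L$, is regarded as exact. The case $L=0$ is allowed. A \emph{solve} at level $\ell$ is a product of $A_\ell$ (forward) or $A_\ell^T$ (adjoint) with a vector of our choice. It costs $c_\ell$, where $0<c_0\le\cdots\le c_L$. The solvers and $F$ may change with $n$, provided that the constants in the assumptions do not. Put $a_\ell=A_\ell F$ and $a=AF$. The following is assumed throughout.

\begin{assumption}\label{ass:levels}
There are $H\ge1$ and $b_1,\ldots,b_L>0$ with $\sum_{\ell\ge1}b_\ell\le1$ such that $\sup_x|a_\ell(x)-a_{\ell-1}(x)|\le b_\ell\sqrt H$ for $1\le\ell\le L$. We set $b_0=1$.
\end{assumption}

Let $g_y(x)=(2\pi)^{-p/2}e^{-|y-a(x)|^2/2}$. For a prior $\mu$, let $\mu^y=g_y\mu/\mu(g_y)$ be the posterior, and define
\[
\rho_\mu(y)=\frac{\mu(g_y^2)}{\mu(g_y)^2},\qquad
\calI(\mu)=2\log\E\sqrt{\rho_\mu(Y)}=2\log\int\mu(g_y^2)^{1/2}\,\ud y,
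\]
where $Y$ has density $\mu(g_y)$. The effective sample size of $N$ draws from $\mu$ is about $N/\rho_\mu(y)$. The quantity $\calI(\mu)$ is Sibson's mutual information of order two \cite{sibson}. If $a(X)$ is Gaussian with covariance $\Xi$, it equals $\frac12\log\det(I+2\Xi)$, which is within a factor two of the Shannon information. We call a model $(\X,\mu,F,A_0,\ldots,A_L)$, of any dimensions $p$ and $d$, \emph{admissible} if Assumption \ref{ass:levels} holds and $\calI(\mu)\le H$.

An \emph{update algorithm} is given $\mu$, $F$ and $y$, makes solves adaptively, may randomise and compute freely, and returns a measure $\widetilde\mu$, possibly signed. It is not told the test function. Its error is
\begin{equation}\label{eq:error}
\mathrm{err}=\E\Big[\sup_{\|\varphi\|\le1}\E\big[|\widetilde\mu(\varphi)-\mu^Y(\varphi)|^2\,\big|\,Y\big]^{1/2}\Big],
\end{equation}
with an outer expectation if the supremum is not measurable. We write $\|\cdot\|$ for the supremum or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $\delta$ denote positive universal constants that may change from line to line.

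\subsection{Literature review and the organisation of the paper}

Multilevel sequential Monte Carlo methods \cite{beskos,jasra,hb,zhao} aim at the Monte Carlo cost $\varepsilon^{-2}$, and call some solver for every particle. The number of particles that importance sampling needs is exponential in the information \cite{agapiou,chatterjee}. For \eqref{eq:model} one can find all of $A$ with $p$ adjoint solves (see e.g.\ \cite{gahungu}), so the difficulty lies in large $p$ and $d$.

The closest earlier result concerns the randomised misfit of Le et al.\ \cite{le}. For this method with $k$ random projections, Lie, Sullivan and Teckentrup \cite{lie} bound the posterior error by a multiple of $k^{-1/2}$. They use the Hellinger distance, which is stronger than \eqref{eq:error}, and their constants involve exponential moments of the misfit. Low rank reductions \cite{zahm,calvetti} rely on spectral decay. We know of no earlier bound of order $k^{-1}$ for an arbitrary prior and operator.

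Several of our tools are borrowed. Removing a low rank part before sketching is the idea by which Hutch++ \cite{hutch} estimates a trace at rate $k^{-1}$. In our problem the relevant matrix is a covariance under the unknown posterior, and the estimates appear in an exponent. We find the low rank part by sampling, as in \cite{fkv}. Keeping the linear term exact while sketching the quadratic one is the principle of the iterative Hessian sketch \cite{pilanci}. Our cosine factors are random Fourier features \cite{rahimi}. Conditioning a Gaussian matrix on adaptive queries is a standard route to lower bounds \cite{braverman}.

Section \ref{sec:alg} defines AMLPF and Section \ref{sec:error} bounds the error of one update. Section \ref{sec:filter} treats the filter over time, Section \ref{sec:complexity} proves the complexity theorem, and Section \ref{sec:conclusions} discusses the limitations.

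\section{Adjoint Multilevel Particle Filter}\label{sec:alg}

MLBPF telescopes the likelihood. We telescope its logarithm instead, so that the levels multiply and no signed measure arises. Set $A_{-1}=0$. For $m=(\ell,s)$ with $0\le\ell\le L$ and $s=\pm1$, define
\[
B_m=\tfrac12 b_\ell^{1/2}(A_\ell+A_{\ell-1})+\tfrac s2\, b_\ell^{-1/2}(A_\ell-A_{\ell-1}).
\]
In any expression indexed by $m$, the symbols $\ell$ and $s$ are its components. For instance, $\sum_m b_\ell\le4$. Since $|B_{(\ell,1)}u|^2-|B_{(\ell,-1)}u|^2=|A_\ell u|^2-|A_{\ell-1}u|^2$, we have for all $u,v\in\R^d$
\begin{equation}\label{eq:telescope}
-\tfrac12|y-Au|^2=-\tfrac12|y-Av|^2+\Lambda_v(u)-\tfrac12\sum_m s|B_m(u-v)|^2,
\end{equation}
where $\Lambda_v(u)=\ip{A^T(y-Av)}{u-v}$. The whole function $\Lambda_v$ costs two solves. Only the quadratic terms have to be estimated.

\subsection{Algorithm}

The parameters are integers $N\ge e^H$ and $k_\ell\ge r_\ell$ for $0\le\ell\le L$, where
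\[
\lambda=(24\log N)^{1/2},\qquad R=(40\lambda)^2,\qquad r_\ell=\lceil b_\ell R^2\rceil .
\]
A \emph{sketch with $r$ rows} is an $r\times p$ matrix with independent $\calN(0,1/r)$ entries. Let $\psi_{1}=\cos$ and $\psi_{-1}=\cosh$. Every draw below uses fresh randomness.

\begin{algorithm}[Weighting]\label{alg:weights}
The input is $y$ and particles $\xi^1,\ldots,\xi^N$. Put $u_i=F(\xi^i)$.
\begin{enumerate}
\item \emph{Localisation.} Draw a sketch $S$ with $r_0$ rows and put $\widehat D(i,j)=\frac98|SA_0(u_i-u_j)|^2$. Start with all indices alive. In each round, draw a pivot $j$ uniformly from the live indices and keep alive only those $i$ for which
\[
U_j(i):=\tfrac12\widehat D(i,j)-\ip{A_0^T(y-A_0u_j)}{u_i-u_j}<0.
\]
Stop when none is alive or after $r_0$ rounds. Let $j_*$ be the last pivot and let $J=\{i:\widehat D(i,j_*)\le320\lambda^2\}$.

\item \emph{Pilot weights.} For each $m$ draw a sketch $S_m$ with $r_\ell$ rows. Define a probability vector on $J$ by
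\[
q_i\propto\exp\Big(\Lambda_{u_{j_*}}(u_i)-\tfrac12\sum_m s|S_mB_m(u_i-u_{j_*})|^2\Big).
\]

\item \emph{Deflation.} Put $\bar u=\sum_{i\in J}q_iu_i$ and write $v_{m,i}=B_m(u_i-\bar u)$. For each $m$, draw $k_\ell$ independent indices from $q$ and compute $v_{m,i}$ for these indices only. Let $P_m$ be the orthogonal projection onto their span, and $P_m^\perp=I-P_m$.

\item \emph{Final weights.} Draw $G_{m,t}\sim\calN(0,I_p/k_\ell)$ for $1\le t\le k_\ell$. For $i\in J$ put
\[
\widetilde g_i=e^{\Lambda_{\bar u}(u_i)}\prod_m\Big(e^{-s|P_mv_{m,i}|^2/2}\prod_{t=1}^{k_\ell}\psi_s\big(\ip{G_{m,t}}{P_m^\perp v_{m,i}}\big)\Big).
\]
Return $\widetilde w_i=|\widetilde g_i|/\sum_{j\in J}|\widetilde g_j|$ for $i\in J$, and $\widetilde w_i=0$ otherwise.
\end{enumerate}
\end{algorithm}

Steps 2 and 4 are carried out by applying $B_m^T$ to the rows of $S_m$, to an orthonormal basis of the range of $P_m$, and to the vectors $P_m^\perp G_{m,t}$. The particles then enter only through inner products. Thus $B_m$ and $B_m^T$ are applied at most $4k_\ell$ times in all, each time at cost at most $2c_\ell$. Step 1 takes at most $3r_0$ solves at level $0$, and the two linear terms take four at level $L$. Hence
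\begin{equation}\label{eq:cost}
\text{the solver cost of Algorithm \ref{alg:weights} is at most }23\sum_{\ell=0}^Lk_\ell c_\ell.
\end{equation}

\begin{algorithm}[AMLPF]
Set $\mu_0=\pi_0$. For $n\ge0$, draw $\xi_n^1,\ldots,\xi_n^N$ independently from $\mu_n$, weight them by Algorithm \ref{alg:weights} with $y=y_n$, and put
\[
\widehat\pi_n^N=\sum_{i=1}^N\widetilde w_i\delta_{\xi_n^i},\qquad \mu_{n+1}=\widehat\pi_n^NK.
\]
\end{algorithm}

With the exact weights $w_i=g_y(\xi^i)/\sum_jg_y(\xi^j)$ in place of $\widetilde w_i$, this is the BPF.

\section{Error Bound}\label{sec:error}

The accuracy of the weights is governed by
\[
\sigma^2=\sum_{\ell=0}^L\frac{b_\ell^2}{k_\ell^2}.
\]
The corresponding quantity in MLMC is $\sum_\ell b_\ell^2/k_\ell$.

\begin{theorem}\label{thm:update}
For an admissible model, draw $N$ independent particles from $\mu$ and weight them by Algorithm \ref{alg:weights}. The resulting probability measure has
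\[
\mathrm{err}\le C\big(\sqrt{e^H/N}+H\sigma\big).
\]
\end{theorem}

We first fix the particles and the data. Write $a_i=Au_i$, $a_i^0=A_0u_i$, $\varphi_i=\varphi(\xi^i)$, and
\[
d_{ij}=|a_i-a_j|+3\sqrt H,\qquad V^2=\sum_{i,j}w_iw_jd_{ij}^4.
\]
Call the input \emph{regular} if there is $z\in\R^p$ such that
\begin{equation}\label{eq:regular}
\min_i|a_i-z|\le\lambda,\qquad |\ip{y-z}{v-z}|\le\lambda|v-z|\quad\text{for all }v\in\{a_i,a_i^0:1\le i\le N\}.
\end{equation}
The point $z$ is not known to the algorithm. Typically it is the noiseless observation.

\begin{proposition}\label{prop:weights}
For a regular input and $\|\varphi\|\le1$,
\[
\E\Big|\sum_i(\widetilde w_i-w_i)\varphi_i\Big|^2\le C\big(\sigma^2V^2+N^{-2}\big).
\]
\end{proposition}

This rests on two lemmata. The first shows that Step 1 isolates the relevant particles. The second is the source of the squares $k_\ell^2$ in $\sigma^2$.

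\begin{lemma}\label{lem:local}
For a regular input, with probability at least $1-2N^{-2}$,
\begin{equation}\label{eq:local}
\sum_{i\notin J}w_i\le N^{-2}\qquad\text{and}\qquad d_{ij}^2\le R\quad\text{for all }i,j\in J.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:variance}
Condition on an outcome of Step 1 that satisfies \eqref{eq:local}. For $i\in J$ let
\[
\theta_i=\widetilde g_i\exp\big(\tfrac12|y-a_i|^2-\tfrac12|y-A\bar u|^2\big),\qquad
M(\varphi)=\sum_{i\in J}w_i(\theta_i-1)\varphi_i.
\]
Then $\E\theta_i^2\le e^2$, and $\E M(\varphi)^2\le4e^8\sigma^2V^2$ for $\|\varphi\|\le1$. With probability at least $1-N^{-2}$, every factor of every $\widetilde g_i$ is positive.
\end{lemma}

We then let the particles be random. Let $\tau=2\sqrt{\log N}$, and let $\mathcal B_y$ be the set of pairs $(x,x')$ such that $|\ip{y-a(x)}{v-a(x)}|>\tau|v-a(x)|$ for $v=a(x')$ or $v=a_0(x')$. Define
\begin{gather*}
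\beta_\mu(y)=(\mu^y\otimes\mu)(\mathcal B_y),\qquad
D_\mu(y)=\iint|a(x)-a(x')|^4\mu^y(\ud x)\mu^y(\ud x'),\\
e_\mu(y)^2=\rho_\mu(y)/N+N\beta_\mu(y)+\sigma^2\big(H^2+D_\mu(y)\big).
\end{gather*}
Theorem \ref{thm:update} is the combination of the two parts of the next lemma.

\begin{lemma}\label{lem:data}
\textup{(i)} For every $\mu$, $y$ and $\|\varphi\|\le1$, independent particles from $\mu$ satisfy
\[
\E\Big|\sum_i\widetilde w_i\varphi_i-\mu^y(\varphi)\Big|^2\le Ce_\mu(y)^2.
\]
\textup{(ii)} If $\calI(\mu)\le H$, then $\int e_\mu(y)\mu(g_y)\,\ud y\le C(\sqrt{e^H/N}+H\sigma)$.
\end{lemma}

As written, Step 4 takes of order $\bar k=\sum_\ell k_\ell$ inner products per particle. This too can be reduced.

\begin{proposition}\label{prop:thin}
Step 4 can be modified so that the algorithm takes, in expectation, $O(L+\log^4(N\bar k))$ inner products in $\R^d$ per particle, while \eqref{eq:cost}, Lemma \ref{lem:data} and Theorem \ref{thm:update} remain valid.
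\end{proposition}

\subsection{Proofs for the Error Bound}

By Assumption \ref{ass:levels}, $|a_\ell(x)-a(x)|\le\sqrt H\le\lambda/4$ for all $\ell$ and $x$. The triangle inequality then gives
\begin{equation}\label{eq:B}
|B_m(u_i-u_j)|^2\le b_\ell\, d_{ij}^2.
\end{equation}
We also use the standard bound $\E e^{t(\chi_1^2-1)}\le e^{2t^2}$ for $|t|\le1/4$, and its consequence $\P(|\chi_r^2/r-1|>t)\le2e^{-rt^2/8}$ for $0<t<1$.

\begin{proof}[Proof of Lemma \ref{lem:local}]
Outside an event of probability $N^2e^{-r_0/648}\le N^{-2}$, all pairs satisfy
\[
|a_i^0-a_j^0|^2\le\widehat D(i,j)\le\tfrac54|a_i^0-a_j^0|^2.
\]
Fix such a sketch. Put $t_i=|a_i^0-z|$ and $\Phi_i=\frac12|y-a_i^0|^2-\frac12|y-z|^2$. Then $|\Phi_i-t_i^2/2|\le\lambda t_i$ by \eqref{eq:regular}, and
\[
\Phi_i-\Phi_j\le U_j(i)\le\Phi_i-\Phi_j+\tfrac18|a_i^0-a_j^0|^2.
\]
An index survives a round only if its value of $\Phi$ is strictly below that of the pivot. So each round at least halves the expected number of live indices. The probability that any is alive after $r_0$ rounds is at most $N2^{-r_0}\le N^{-2}$. Suppose that none is.

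Take $i_\circ$ with $|a_{i_\circ}-z|\le\lambda$, so that $t_{i_\circ}\le2\lambda$. The pivot $j$ that removed $i_\circ$ satisfies
\[
0\le U_j(i_\circ)\le4\lambda^2-\tfrac12t_j^2+\lambda t_j+\tfrac18(t_j+2\lambda)^2=-\tfrac38(t_j-6\lambda)(t_j+2\lambda).
\]
Hence $t_j\le6\lambda$. The values of $\Phi$ at successive pivots decrease, so $\Phi_{j_*}\le\Phi_j\le24\lambda^2$, which gives $t_{j_*}\le8\lambda$.

If $i\notin J$, then $|a_i^0-a_{j_*}^0|\ge16\lambda$, and so $|a_i-z|\ge7\lambda$. By \eqref{eq:regular},
\[
\log(w_{i_\circ}/w_i)\ge(\tfrac{49}2-7)\lambda^2-\tfrac32\lambda^2=16\lambda^2,
\]
which proves the first claim. If $i\in J$, then $|a_i^0-a_{j_*}^0|\le18\lambda$. Therefore $d_{ij}\le36\lambda+5\sqrt H\le40\lambda$ for $i,j\in J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
All particle indices in this proof range over $J$. By \eqref{eq:B} and convexity,
\begin{equation}\label{eq:v}
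|v_{m,i}|^4\le b_\ell^2\sum_jq_jd_{ij}^4\le b_\ell^2R^2.
\end{equation}
We integrate out Steps 4, 3 and 2, in this order.

\emph{Step 4.} For $G\sim\calN(0,I_p/k)$, the addition formulae for $\cos$ and $\cosh$ give
\[
\E\psi_s(\ip Gv)=e^{-s|v|^2/2k},\qquad
\frac{\E[\psi_s(\ip Gv)\psi_s(\ip G{v'})]}{\E\psi_s(\ip Gv)\,\E\psi_s(\ip G{v'})}=\cosh\frac{\ip v{v'}}k.
\]
Let $\E_4$ be the expectation given Steps 1--3. By \eqref{eq:telescope}, $\E_4\theta_i=1$. Since $1\le\cosh x\le e^{x^2/2}$,
\[
1\le\E_4[\theta_i\theta_j]\le e^{T_{ij}/2},\qquad
T_{ij}=\sum_m\frac{\ip{P_m^\perp v_{m,i}}{P_m^\perp v_{m,j}}^2}{k_\ell}.
\]
By \eqref{eq:v} and $k_\ell\ge b_\ell R^2$, we have $T_{ij}\le\sum_mb_\ell\le4$. Thus $\E\theta_i^2\le e^2$, and the conditional covariance of $\theta_i$ and $\theta_j$ lies in $[0,2T_{ij}]$. With $\Sigma_m=\sum_iw_iv_{m,i}v_{m,i}^T$, it follows that
\begin{equation}\label{eq:step4}
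\E_4M(\varphi)^2\le2\sum_{i,j}w_iw_jT_{ij}=2\sum_m\frac{\|P_m^\perp\Sigma_mP_m^\perp\|_F^2}{k_\ell}.
\end{equation}

\emph{Step 3.} Let $\widehat\Sigma_m$ be the average of $(w_i/q_i)v_{m,i}v_{m,i}^T$ over the $k_\ell$ sampled indices. Given $q$, it is an unbiased estimate of $\Sigma_m$. It also satisfies $P_m^\perp\widehat\Sigma_m=0$. Hence, using \eqref{eq:v},
\begin{equation}\label{eq:step3}
\E\big[\|P_m^\perp\Sigma_mP_m^\perp\|_F^2\,\big|\,q\big]
\le\E\big[\|\Sigma_m-\widehat\Sigma_m\|_F^2\,\big|\,q\big]
\le\frac{b_\ell^2}{k_\ell}\sum_{i,j}\frac{w_i^2q_j}{q_i}\,d_{ij}^4.
\end{equation}

\emph{Step 2.} By \eqref{eq:telescope}, $q_i\propto w_ie^{\Delta_i}$, where $2\Delta_i$ is a sum over $m$ of independent terms $-s\,t_m(\chi^2_{r_\ell}/r_\ell-1)$ with $t_m=|B_m(u_i-u_{j_*})|^2\le b_\ell R$. As $t_m/r_\ell\le1/4$,
\[
\E e^{\pm2\Delta_i}\le\exp\Big(2\sum_mt_m^2/r_\ell\Big)\le e^8.
\]
The normalising constant of $q$ cancels in \eqref{eq:step3}, because $w_i^2q_j/q_i=w_iw_je^{\Delta_j-\Delta_i}$. By the Cauchy--Schwarz inequality, this has expectation at most $e^8w_iw_j$. Inserting this into \eqref{eq:step3} and \eqref{eq:step4} gives $\E M(\varphi)^2\le4e^8\sigma^2V^2$.

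\emph{Signs.} Put $x_\ell=k_\ell/(b_\ell R)\ge R$, so that $k_\ell\le b_\ell x_\ell^2$. Given Steps 1--3, the argument of a cosine at level $\ell$ is centred Gaussian with variance at most $1/x_\ell$. It leaves $(-\pi/2,\pi/2)$ with probability at most $2e^{-x_\ell}$. The union bound gives $2N\sum_\ell b_\ell x_\ell^2e^{-x_\ell}\le4NR^2e^{-R}\le N^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
For $x_i\ge0$ with a positive sum,
\begin{equation}\label{eq:ratio}
\bigg|\frac{\sum_ix_i\varphi_i}{\sum_ix_i}-\sum_ix_i\varphi_i\bigg|\le\Big|1-\sum_ix_i\Big|.
\end{equation}
Suppose that \eqref{eq:local} holds and all the $\theta_i$ are positive. Then $\widetilde w_i\propto w_i\theta_i$ on $J$, and \eqref{eq:ratio} bounds the error by $|M(1)|+|M(\varphi)|+2N^{-2}$. The complementary event has probability at most $3N^{-2}$, and the error is always at most $2$. The claim follows from Lemma \ref{lem:variance}.
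\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:data}]
(i) By \eqref{eq:ratio} with $x_i=g_y(\xi^i)/(N\mu(g_y))$, the exact weights satisfy the well known bound \cite{agapiou}
\begin{equation}\label{eq:is}
\E\Big|\sum_iw_i\varphi_i-\mu^y(\varphi)\Big|^2\le4\rho_\mu(y)/N.
\end{equation}
Draw $X\sim\mu^y$ independently of the particles, and consider the events
\[
E_1=\Big\{\frac1N\sum_ig_y(\xi^i)\ge\frac{\mu(g_y)}2\Big\},\quad
E_2=\{g_y(X)\le N\mu(g_y)\},\quad
E_3=\{(X,\xi^i)\notin\mathcal B_y\ \forall i\}.
\]
By Chebyshev's inequality, Markov's inequality and the union bound, their complements have probabilities at most $4\rho_\mu(y)/N$, $\rho_\mu(y)/N$ and $N\beta_\mu(y)$.

On their intersection the input is regular, with $z=a(X)$. Indeed, $E_3$ gives the second part of \eqref{eq:regular}, as $\tau\le\lambda$. By $E_1$ and $E_2$, some particle has $g_y(\xi^i)\ge g_y(X)/(2N)$. Then $t=|a_i-z|$ satisfies $t^2/2-\tau t\le\log(2N)\le\tau^2/2$, so $t\le(1+\sqrt2)\tau\le\lambda$.

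On $E_1$ we have $w_i\le2g_y(\xi^i)/(N\mu(g_y))$. Since $V^2\le CH^2+C\sum_{i\ne j}w_iw_j|a_i-a_j|^4$, independence gives
\begin{equation}\label{eq:V}
\E[V^2;E_1]\le C\big(H^2+D_\mu(y)\big),\qquad \E\Big[\sum_iw_i^2;E_1\Big]\le4\rho_\mu(y)/N.
\end{equation}
Now combine Proposition \ref{prop:weights}, \eqref{eq:is} and \eqref{eq:V}, and use $\rho_\mu\ge1$.

(ii) Let $(X,Y)$ follow \eqref{eq:model} with $X\sim\mu$. We have $\E\sqrt{\rho_\mu(Y)}\le e^{H/2}$ by assumption. The noise $Y-a(X)$ is independent of $X$ and of a further draw from $\mu$, so $\E\beta_\mu(Y)\le4e^{-\tau^2/2}=4N^{-2}$. It remains to show that $\E D_\mu(Y)\le CH^2$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $\iota(x,y)=g_y(x)/\mu(g_y)$. Since $\E[\iota(X,Y)\mid Y]=\rho_\mu(Y)$, we have $\E\sqrt{\iota(X,Y)}\le e^{H/2}$. The density of $(X,X',Y)$ with respect to $\mu\otimes\mu\otimes\ud y$ is $g_y(x)g_y(x')/\mu(g_y)$. Where $\iota(x,y)$ and $\iota(x',y)$ are both at most $e^{t/12}$, this density is at most $e^{t/12}\sqrt{g_y(x)g_y(x')}$. Moreover $\int\sqrt{g_y(x)g_y(x')}\,\ud y=e^{-|a(x)-a(x')|^2/8}$. Therefore
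\[
\P\big(|a(X)-a(X')|^2>t\big)\le2e^{H/2-t/24}+e^{t/12-t/8}\le3e^{H/2-t/24}.
\]
Integrating the minimum of this bound and $1$ against $2t\,\ud t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
Pad an orthonormal basis of the range of $P_m$ with zeros to obtain $k_\ell$ vectors, and mix them by a Haar distributed $k_\ell\times k_\ell$ orthogonal matrix. The resulting vectors satisfy $\sum_t\ip{e_{m,t}}v^2=|P_mv|^2$. Apart from its linear term, $\widetilde g_i$ is now a product of $4k_\ell$ factors for each level. Each factor $f$ is $e^{\pm x^2/2}$, $\cos x$ or $\cosh x$ for a single inner product $x$. Given \eqref{eq:local}, the Gaussian and spherical tail bounds and \eqref{eq:v} yield $\P(x^2>\eta)\le2\exp(-\eta k_\ell/(2b_\ell R))$.

Put $\Theta=6R\log(N\bar k)$, $\eta_\ell=b_\ell\Theta/k_\ell$ and $\omega_\ell=\min(1,\Theta\eta_\ell)$. Independently for each particle and factor, replace $f$ by $1+(f-1)/\omega_\ell$ with probability $\omega_\ell$, and by $1$ otherwise. The expected number of factors to be evaluated per particle is at most $4\sum_\ell k_\ell\omega_\ell\le8\Theta^2$. Steps 1 and 2 take $O(L+R^2)$ inner products per particle. This proves the count.

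Outside an event of probability $8N\bar k(N\bar k)^{-3}\le8N^{-2}$, every $x$ satisfies $x^2\le\eta_\ell$. Fix such an outcome. At a level with $\omega_\ell<1$ we have $|f-1|\le\eta_\ell<1/\Theta$, so $f\ge1/2$. The new factor is then positive, has mean $f$, and has variance at most $\eta_\ell^2/\omega_\ell=b_\ell/k_\ell$. So the new values of the $\theta_i$ are independent, with means $\theta_i$ and second moments at most
\[
\theta_i^2\prod_\ell(1+4b_\ell/k_\ell)^{4k_\ell}\le e^{32}\theta_i^2.
\]
Since $\E\theta_i^2\le e^2$, Proposition \ref{prop:weights} holds with the extra term $C\sum_iw_i^2$. By \eqref{eq:V}, this term is absorbed in Lemma \ref{lem:data}.
\end{proof}

\section{Central Limit Theorem and Long Term Stability}\label{sec:filter}

Slightly more than $\sqrt N$ solves make AMLPF asymptotically as accurate as the BPF. Write $g_n=g_{y_n}$. The asymptotic variances of the BPF before resampling are given by $v_0(\varphi)=\mathrm{Var}_{\pi_0}(\varphi)$ and \cite{chopin}
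\[
\widehat v_n(\varphi)=\frac{v_n\big(g_n(\varphi-\widehat\pi_n(\varphi))\big)}{\pi_n(g_n)^2},\qquad
v_{n+1}(\varphi)=\mathrm{Var}_{\pi_{n+1}}(\varphi)+\widehat v_n(K\varphi).
\]

\begin{theorem}\label{thm:clt}
Fix any observation sequence. Let $N\to\infty$ with $k_\ell/\sqrt N\to\infty$ for each $\ell$. Then for every $n\ge0$ and bounded measurable $\varphi$,
\[
\sqrt N\big(\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi)\big)\xrightarrow{\ \mathrm D\ }\calN\big(0,\widehat v_n(\varphi)\big).
\]
\end{theorem}

For long term stability we use the classical mixing condition \cite{dmg}. No lower bound on the likelihood is needed.

\begin{theorem}\label{thm:uniform}
Suppose that $\kappa^{-1}\nu\le\pi_0\le\kappa\nu$ and $\kappa^{-1}\nu\le K(x,\cdot)\le\kappa\nu$ for all $x$, where $\nu$ is a probability measure with $\calI(\nu)\le H$. If the observations come from the model, then
\[
\sup_{n\ge0}\,\E\Big[\sup_{\|\varphi\|\le1}\E\big[|\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi)|^2\,\big|\,Y_0,\ldots,Y_n\big]^{1/2}\Big]
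\le C\kappa^7\big(\sqrt{e^H/N}+H\sigma\big).
\]
The same holds for the modification in Proposition \ref{prop:thin}.
\end{theorem}

\subsection{Proofs for the Central Limit Theorem and Long Term Stability}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $\pi_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$. Assume inductively that $\sqrt N(\pi_n^N-\pi_n)(\varphi)$ converges to $\calN(0,v_n(\varphi))$ for all bounded $\varphi$. This is true for $n=0$. By Slutsky's lemma, the exactly weighted estimate $\pi_n^N(g_n\varphi)/\pi_n^N(g_n)$ satisfies the asserted limit.

Since $\pi_n^N(g_n)\to\pi_n(g_n)>0$ in probability, $\min_i|a_i-y_n|$ is bounded in probability, whereas $\lambda\to\infty$. So the input is regular, with $z=y_n$, with probability tending to one. Moreover
\[
V^2\le CH^2+C\,\pi_n^N(g_n|a-y_n|^4)/\pi_n^N(g_n)
\]
is bounded in probability, because $g_n|a-y_n|^4$ is a bounded function. As $\sqrt N\sigma\to0$, Proposition \ref{prop:weights} shows that $\widehat\pi_n^N(\varphi)$ differs from the exactly weighted estimate by $o_\P(N^{-1/2})$. This proves the claim at time $n$.

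Finally,
\[
(\pi_{n+1}^N-\pi_{n+1})(\varphi)=(\pi_{n+1}^N-\mu_{n+1})(\varphi)+(\widehat\pi_n^N-\widehat\pi_n)(K\varphi).
\]
Given the past, the first term is an average of bounded, centred, independent and identically distributed variables, whose variance converges in probability to $\mathrm{Var}_{\pi_{n+1}}(\varphi)$. After multiplication by $\sqrt N$, its conditional characteristic function therefore converges in probability to that of $\calN(0,\mathrm{Var}_{\pi_{n+1}}(\varphi))$. The second term is determined by the past. Hence the limiting characteristic functions multiply, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Fix the observations, $n$ and $\varphi$. Every $\mu=\mu_j$ lies between $\kappa^{-1}\nu$ and $\kappa\nu$. Thus $\mu^y\le\kappa^2\nu^y$ and $\rho_\mu\le\kappa^3\rho_\nu$, and so $e_\mu\le\kappa^2e_\nu$.

For $j\le n$ let $Q_j\varphi=K(g_{j+1}K(\cdots K(g_n\varphi)))$, with $Q_n\varphi=\varphi$. Put $h_j=Q_j1$ and $f_j=Q_j\varphi/h_j$. The mixing condition gives $\sup h_j\le\kappa^2\inf h_j$. The function $f_j$ is obtained by applying to $\varphi$ a product of $n-j$ Markov kernels of the form $K(x,\ud x')\chi(x')/K\chi(x)$. Each of these is minorised by $\kappa^{-2}\nu(\ud x')\chi(x')/\nu(\chi)$. So the oscillation of $f_j$ is at most $2(1-\kappa^{-2})^{n-j}$.

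Let $\Psi_j(\eta)=\eta(h_jf_j)/\eta(h_j)$ and $\eta_j=\mu_j^{y_j}$. Then $\Psi_0(\eta_0)=\widehat\pi_n(\varphi)$ and $\Psi_j(\eta_j)=\Psi_{j-1}(\widehat\pi^N_{j-1})$. Consequently
\[
\widehat\pi_n^N(\varphi)-\widehat\pi_n(\varphi)=\sum_{j=0}^n\big(\Psi_j(\widehat\pi_j^N)-\Psi_j(\eta_j)\big)
=\sum_{j=0}^n\frac{(\widehat\pi_j^N-\eta_j)\big(h_j(f_j-\Psi_j(\eta_j))\big)}{\widehat\pi_j^N(h_j)}.
\]
The test function in the $j$th term is determined before step $j$. By Lemma \ref{lem:data}(i), applied conditionally, the $L^2$ norm of the sum is at most
\[
C\kappa^4\sum_{j=0}^n(1-\kappa^{-2})^{n-j}e_\nu(y_j).
\]
The density of $Y_j$ is at most $\kappa\,\nu(g_y)$, so Lemma \ref{lem:data}(ii) completes the proof.
\end{proof}

\section{Complexity Theorem}\label{sec:complexity}

Fix $H$, $(b_\ell)$ and $(c_\ell)$. Let $W(\varepsilon)$ be the smallest budget of solver cost with which an update algorithm achieves $\mathrm{err}\le\varepsilon$ on every admissible model. Let $W_{\mathrm{fwd}}(\varepsilon)$ be the same quantity for algorithms that make forward solves only, such as the BPF and MLBPF. Put
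\[
\Gamma=\Big(\sum_{\ell=0}^L(b_\ell c_\ell)^{2/3}\Big)^{3/2}.
\]

\begin{theorem}\label{thm:complexity}
There is a universal constant $C$ with the following properties. If $0<\varepsilon\le1/H$, then, with $\max\emptyset=0$,
\begin{equation}\label{eq:W}
\frac{H}{C\varepsilon}\max\{b_\ell c_\ell:b_\ell\ge CH\varepsilon\}\le W(\varepsilon)\le C\Big(\frac{H\Gamma}\varepsilon+\sum_{\ell=0}^Lc_\ell\Big).
\end{equation}
The upper bound is attained by Algorithm \ref{alg:weights}. If $H\ge C$ and $0<\varepsilon\le1/C$, then
\begin{equation}\label{eq:Wfwd}
\frac{c_0\,e^H}{C\varepsilon^2}\le W_{\mathrm{fwd}}(\varepsilon)\le\frac{Cc_L\,e^H}{\varepsilon^2}.
\end{equation}
\end{theorem}

For one solver of unit cost, $H\ge C$ and $\varepsilon\le1/(CH)$, the theorem says that
\[
W(\varepsilon)\asymp H/\varepsilon\qquad\text{and}\qquad W_{\mathrm{fwd}}(\varepsilon)\asymp e^H/\varepsilon^2,
\]
with universal constants. In particular, the BPF update is optimal among the methods that do not use the adjoint. More generally, if $\varepsilon\le\min_\ell b_\ell/(CH)$, then $W(\varepsilon)\asymp H\varepsilon^{-1}\sum_\ell b_\ell c_\ell$, with constants that depend only on $L$. When the hierarchy is refined as $\varepsilon$ decreases, we obtain the following.

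\begin{corollary}\label{cor:rates}
Fix $H\ge1$, $\alpha,\gamma>0$ and $0<b\le2^\alpha-1$. Let $c_\ell=2^{\gamma\ell}$, let $b_\ell=b2^{-\alpha\ell}$ for $\ell\ge1$, and let $L$ be the first level with $b_L\le\varepsilon$. As $\varepsilon\to0$,
\[
W(\varepsilon)\asymp\begin{cases}\varepsilon^{-1},&\alpha>\gamma,\\ \varepsilon^{-\gamma/\alpha},&\alpha<\gamma,\end{cases}
\]
and $\varepsilon^{-1}\lesssim W(\varepsilon)\lesssim\varepsilon^{-1}|\log\varepsilon|^{3/2}$ if $\alpha=\gamma$.
\end{corollary}

The MLMC cost at the same rates is $\varepsilon^{-\max(2,\gamma/\alpha)}$, up to logarithms. Under the conditions of Theorem \ref{thm:uniform}, our upper bounds are also the solver cost per time step with which AMLPF keeps its error below $C\kappa^7\varepsilon$ at all times.

The lower bounds come from two propositions. The first holds however many solves are made at the coarser levels.

\begin{proposition}\label{prop:lower}
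Let $0\le\ell\le L$ and let $k\ge H^2$ be an integer. An algorithm that makes at most $k$ solves at levels $\ell,\ldots,L$ has $\mathrm{err}\ge\delta b_\ell H/k$ on some admissible model.
\end{proposition}

\begin{proposition}\label{prop:forward}
Let $H\ge C$ and $k\ge1$. An algorithm that makes at most $k$ solves, all of them forward, has $\mathrm{err}\ge\delta\min(1,\sqrt{e^H/k})$ on some admissible model.
\end{proposition}

\subsection{Proofs for the Complexity Theorem}

Both propositions use the following fact, which holds by induction on the number of queries. Suppose that finitely many linear functionals of a standard Gaussian vector are observed, each chosen using the earlier values and independent randomness. Given all of this information, the component of the vector orthogonal to the chosen functionals is standard Gaussian on that orthogonal complement.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
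\emph{The model.} Let $p=d=C_1k$, where $C_1$ is a sufficiently large universal integer. The state is $(\vartheta,U)$, where $\vartheta$ is a fair coin with values in $\{0,1\}$ and $U$ is independent and uniform on the unit sphere of $\R^p$. Let $F(\vartheta,U)=\vartheta U$. Put $h=H/2$ and $\beta=b_\ell/16$, and let $G$ be a $p\times p$ standard Gaussian matrix. Set
\[
A_j=\sqrt h\,I\quad(j<\ell),\qquad A_j=A=\sqrt h\,\big(I+\beta G/\sqrt p\big)\quad(j\ge\ell).
\]
If $\|G\|\le4\sqrt p$, then $\|A-\sqrt hI\|\le b_\ell\sqrt h/4$ and $\|A\|^2\le H$. The model is then admissible. Indeed, if $\phi$ is the standard Gaussian density, the Cauchy--Schwarz inequality gives $e^{\calI(\mu)}\le\int\mu(g_y^2)\phi(y)^{-1}\ud y=\mu(e^{|a|^2})\le e^H$.

Take $\varphi=\vartheta$. Then
\[
\mu^y(\varphi)=\frac{\calL}{1+\calL},\qquad \calL=\E_U\exp\big(\ip y{AU}-\tfrac12|AU|^2\big).
\]
The density of $Y$ is at least $\phi/2$. So it suffices to bound from below the mean absolute error on the event $\{\|G\|\le4\sqrt p\}$, when $Y\sim\phi$ is independent of $G$.

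\emph{A hidden coordinate.} The solves below level $\ell$ reveal nothing about $G$. Let $\Pi$ be the orthogonal projection onto the complement of the span of $Y$ and of the vectors used in the other solves. Its rank $r$ is at least $p-k-1\ge p/2$. The matrix $\Pi$ is orthogonal to every functional of $G$ that has been observed. Hence $G=G'+\zeta\Pi/\sqrt r$, where $\zeta\sim\calN(0,1)$ is independent of $(G',\Pi,Y,\widetilde\mu)$. We regard $G$, $A$ and $\calL$ as functions of $\zeta$.

Let $E$ be the event, determined by $(G',\Pi,Y)$, that
\begin{equation}\label{eq:good}
|Y|^2\le2p,\qquad\|G\|\le3\sqrt p,\qquad|\calL-1|\le1/2
\end{equation}
holds for some value of $\zeta$ in $[-1,1]$. At the true value of $\zeta$, the first two conditions fail with probability exponentially small in $p$. For the third, fix $G$ with $\|G\|\le3\sqrt p$. Then $\E_Y\calL=1$ and, with $U'$ an independent copy of $U$,
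\[
\E_Y\calL^2=\E e^{\ip{AU}{AU'}}\le e^{\|A\|^4/2p}\le e^{1/(2C_1)},
\]
because $\E e^{\ip vU}\le e^{|v|^2/2p}$ and $k\ge H^2$. By Chebyshev's inequality, \eqref{eq:good} holds at the true $\zeta$ with probability at least $0.9$. As $\P(|\zeta|\le1)>0.6$, we get $\P(E)\ge1/2$.

\emph{Sensitivity to the hidden coordinate.} Work on $E$, and let $\zeta$ range over $[-1,1]$. Then $\|G\|\le4\sqrt p$ throughout. Since $\Pi Y=0$,
\[
-\partial_\zeta\log\calL=\beta\sqrt{h/(pr)}\;\widetilde\E\ip{AU}{\Pi U},
\]
where $\widetilde\E$ refers to the law of $U$ tilted by $\exp(\ip Y{AU}-|AU|^2/2)$. The tilted density is at most $\exp(2|Y|\sqrt H+H/2)\le\exp(4p/\sqrt{C_1})$. Under the uniform law, $|(I-\Pi)U|$ has mean at most $\sqrt{(k+1)/p}\le1/4$. By concentration on the sphere it exceeds $1/2$ with probability at most $e^{-\delta p}$, where $\delta$ does not depend on $C_1$. Hence $\widetilde\E|\Pi U|^2\ge1/2$ when $C_1$ is large. Also
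\[
\sqrt h\,\big(|\Pi U|^2-\tfrac14\big)\le\ip{AU}{\Pi U}\le2\sqrt h.
\]
It follows that
\[
\frac{\beta h}{4p}\le-\partial_\zeta\log\calL\le\frac{4\beta h}p.
\]
By the upper bound and \eqref{eq:good}, $\calL$ stays in $[1/4,3]$. By the lower bound, $\calL/(1+\calL)$ then decreases on $[-1,1]$ at rate at least $\delta b_\ell H/k$. The output is independent of $\zeta$, so
\[
\E\big[|\widetilde\mu(\varphi)-\mu^Y(\varphi)|\,;\,E,\ |\zeta|\le1\big]\ge\delta b_\ell H/k.
\]
On this event $\|G\|\le4\sqrt p$. Hence some fixed $G$ with $\|G\|\le4\sqrt p$ has the asserted error.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forward}]
\emph{The model.} Put $s=e^H/400^2$ and $M=\lceil3200\max(k,s)\rceil$. Since $H\ge C$, we may assume $s\ge64000$. Let $p=1$, let $\mu$ be uniform on $\{1,\ldots,M\}$, and let $F(i)$ be the $i$th basis vector of $\R^M$. At all levels take $A_\ell=A=(a_1,\ldots,a_M)$, with independent $\calN(0,s^2)$ entries. By Jensen's inequality,
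\[
\E e^{\calI(\mu)/2}\le\int\big(\E\mu(g_y^2)\big)^{1/2}\ud y=(1+2s^2)^{1/4}\le2\sqrt s.
\]
So the model is admissible except with probability at most $1/200$.

Let $w,\widetilde w\in\R^M$ be the posterior and the output. Averaging over $\varphi\in\{\pm1\}^M$ shows that, for each fixed $A$, $\mathrm{err}$ is at least the expected Euclidean distance $|\widetilde w-w|$. Projection onto the simplex does not increase this distance, so we may assume that $\widetilde w$ is a probability vector. It suffices to show that $|\widetilde w-w|^2\ge s/(40^3M)$ with probability at least $1/100$.

\emph{A fixed observation.} First fix $y\in[-s,s]$, and let $A$ have its unconditional law. Call $i$ \emph{active} if $|a_i-y|\le1$. Each index is active with probability at least $1/(10s)$. By Chebyshev's inequality, with probability at least $0.9$ there are at least $M/(20s)$ active indices. By Markov's inequality, with probability at least $0.9$ we have $\sum_ie^{-(y-a_i)^2/2}\le10M/s$. In that case every active index has $w_i\ge\eta:=s/(20M)$.

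Let $Q_t$ be the orthogonal projection onto the span of the first $t$ query vectors. Given the first $t$ answers, $a_i$ is Gaussian with variance $s^2(1-(Q_t)_{ii})$. Call $i$ \emph{exposed} at time $t$ if $(Q_t)_{ii}>1/2$. An exposed index stays exposed, and at most $2k$ indices are ever exposed, because $\mathrm{tr}\,Q_t\le k$. An index that is not exposed at time $t$ is active with conditional probability at most $2/s$.

The indices first exposed at time $t$ are determined before the $t$th answer is seen. So the expected number of indices that are both active and eventually exposed is at most $4k/s$. At most $2/\eta$ indices have $\widetilde w_i\ge\eta/2$. The expected number of these that are active and never exposed is at most $4/(\eta s)=80M/s^2$. The sum of the two bounds is at most $M/(400s)$. Hence, with probability at least $0.9$, at most $M/(40s)$ active indices have $\widetilde w_i\ge\eta/2$.

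The three events occur together with probability at least $0.7$. When they do, at least $M/(40s)$ indices have $w_i-\widetilde w_i\ge\eta/2$, so $|\widetilde w-w|^2\ge s/(40^3M)$.

\emph{The true observation.} On the same intersection of events, the density of $Y$ given $A$ satisfies $\mu(g_y)\ge e^{-1/2}/(20s\sqrt{2\pi})\ge1/(100s)$. Integrating over $y\in[-s,s]$ shows that the intersection has probability at least $2s\cdot0.7/(100s)\ge1/100$ under the true joint law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
For the upper bound in \eqref{eq:W}, take
\[
N=\lceil C_2e^H\varepsilon^{-2}\rceil,\qquad
k_\ell=\big\lceil C_3H\varepsilon^{-1}\Gamma^{1/3}b_\ell^{2/3}c_\ell^{-1/3}\big\rceil,
\]
where first $C_2$ and then $C_3$ is chosen large. Since $\Gamma\ge b_\ell c_\ell$, we have $k_\ell\ge C_3b_\ell H/\varepsilon$. Since $\varepsilon\le1/H$, $\log^2N$ is at most a multiple of $H/\varepsilon$ that depends only on $C_2$. So $k_\ell\ge r_\ell$. Moreover $H\sigma\le\varepsilon/C_3$. Theorem \ref{thm:update} gives $\mathrm{err}\le\varepsilon$, and \eqref{eq:cost} gives the cost.

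For the lower bound, let $\delta$ be the constant of Proposition \ref{prop:lower} and put $x=\delta b_\ell H/(2\varepsilon)$. If $b_\ell\ge CH\varepsilon$ with $C\ge4/\delta$, then $\lfloor x\rfloor\ge H^2$. A budget of $xc_\ell$ allows at most $\lfloor x\rfloor$ solves at levels $\ell,\ldots,L$. It therefore leaves an error of at least $2\varepsilon$ on some admissible model.

The lower bound in \eqref{eq:Wfwd} follows from Proposition \ref{prop:forward}, as every solve costs at least $c_0$. The upper bound follows from \eqref{eq:is} with $N=\lceil4e^H\varepsilon^{-2}\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
We have $2^L\asymp\varepsilon^{-1/\alpha}$ and $\sum_\ell c_\ell\asymp\varepsilon^{-\gamma/\alpha}$. The order of $\Gamma$ is $1$ if $\alpha>\gamma$, $L^{3/2}$ if $\alpha=\gamma$, and $\varepsilon^{1-\gamma/\alpha}$ if $\alpha<\gamma$. This gives the upper bounds. For the lower bounds, use $\ell=0$ in \eqref{eq:W} if $\alpha\ge\gamma$, and otherwise the largest $\ell$ with $b_\ell\ge CH\varepsilon$.
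\end{proof}

\section{Conclusions}\label{sec:conclusions}

For models of the form \eqref{eq:model}, the Monte Carlo rate limits the number of particles but not the number of solves. A filter with non-negative weights reaches error $\varepsilon\le1/H$ with of order $H/\varepsilon$ solves per update. In the dense covariance example of \cite{hb}, with $N$ large and $N\le p^2$, Proposition \ref{prop:thin} with $k_0\asymp\sqrt N$ replaces the $Np^2$ operations of exact weighting by $\sqrt Np^2+Np$, up to logarithms, while the error bound keeps its order.

\subsection{Scope}

The complexity theorem counts solver cost only. AMLPF still simulates of order $e^H\varepsilon^{-2}$ particles, so it helps when a solve is much more expensive than a particle. The lower bounds are for the worst case over dimensions and concern a single update. They apply at every time step if a new operator arrives at each step. Long term stability is proved under strong mixing only. The constants in Algorithm \ref{alg:weights} were chosen to shorten the proofs and are far too large for practical use, and we report no numerical experiments.

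\subsection{Open problems}

The bounds of Corollary \ref{cor:rates} differ by a factor $|\log\varepsilon|^{3/2}$ when $\alpha=\gamma$, and Theorem \ref{thm:complexity} does not determine $W(\varepsilon)$ for $\varepsilon$ much larger than $1/H$. Our method also needs Gaussian noise and a state that enters through the input of a linear solver. We do not know whether the rate $k^{-1}$ can be reached for other noise laws, or when the state enters the coefficients of the differential equation.

\end{document}
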